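\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\id}{\mathds1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tb}{T^{\mathrm{bit}}_N}

\begin{document}

\title[Optimal Lifetime of a Markovian Qubit Memory]{Optimal Lifetime of a Markovian Qubit Memory with Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a memory made of $N$ qubits, each subject to the same non-unital Lindblad equation.
The whole register is under fast unitary control, but there are no measurements or fresh ancillas during storage.
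We show that the optimal lifetime is superexponential in $N$ if and only if a single qubit is coolable to a pure state.
If it is not, the lifetime is $e^{\Theta(N)}$ even with unbounded controls.
If it is, a classical bit has lifetime $e^{\Theta(N^2)}$, and a logical qubit has lifetime between $e^{\Omega(N^{4/3}/\log N)}$ and $e^{O(N^2)}$.
For spontaneous emission the upper bound is attained, even when a small constant fraction of $N$ qubits is stored, and we determine how the lifetime depends on the pulse rate once this rate is large.
Any additional dephasing in the energy basis lowers the lifetime of a logical qubit to $e^{O(N^{3/2})}$.
The protocols use arbitrary unitaries on the register and are not claimed to be efficient.
\end{abstract}

\maketitle

\section{Introduction}

Error correction produces entropy, and a memory with only unitary controls has to rely on its own noise to remove it.
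How well a single Markovian qubit can be cooled by fast unitary control was determined by Malvetti~\cite{Mal24}, using the reduced control system of~\cite{MEDS23}.
In this paper we ask how long $N$ such qubits can hold information when they are controlled jointly.
The answer turns out to depend sharply on whether the purest stabilizable state found in~\cite{Mal24} is pure.

Under depolarizing noise the lifetime is logarithmic in $N$, both for circuits~\cite{ABIN96} and for protecting Hamiltonians~\cite{PKSC09}.
The closest earlier work is that of Ben-Or, Gottesman and Hassidim~\cite{BGH13}, to whom the idea of using the noise as a refrigerator is due.
They divided qubit channels into three classes, with logarithmic, polynomial and exponential computation time, the last class comprising all weak non-unital channels.
Their construction was extended to local circuits in every dimension in~\cite{SS24}.
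They conjectured that exponential time cannot be exceeded, and this was proved for a fixed noise channel per circuit layer in~\cite{FMS22}.
Since that bound allows fresh ancillas, it necessarily diverges as the layers become fast compared to the noise.
Arbitrarily fast unitary control was considered in~\cite{MRW15}, where a positive storage rate is obtained for every fixed duration.
Memories with engineered dissipation are treated in~\cite{SLLGA23}.

We show that under fast control the non-unital class splits.
For systems which are not coolable, no control speed gives more than exponential lifetime.
For coolable systems the lifetime is superexponential, but still at most $e^{O(N^2)}$.
This bound is attained for a classical bit by every coolable system, and for logical qubits by spontaneous emission.
Our upper bounds use only the dynamics of the eigenvalues, in which the control Hamiltonian does not appear.
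Our protocols use a reservoir whose qubits only ever decay, so that it can be divided into many more than $N$ levels, none of which it climbs on its own.

The results have two limitations.
The protocols need global unitaries, and reaching $e^{\Theta(N^2)}$ with spontaneous emission takes exponentially fast pulses.
Moreover, for coolable systems other than spontaneous emission we do not determine the exact exponent for one logical qubit.

\subsection*{Outline}

Section~\ref{sec:systems} defines the control system and the types of noise.
The storage task and the main results, Theorems~\ref{thm:main} and~\ref{thm:pulses}, are stated in Section~\ref{sec:task}.
Section~\ref{sec:tools} collects the tools for upper and lower bounds.
The proofs then proceed from general systems in Section~\ref{sec:general} to coolable systems in Section~\ref{sec:coolable}, and finally to spontaneous emission in Section~\ref{sec:emission}.

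\section{Control systems}\label{sec:systems}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $|z|$ for the Hamming weight, and $x_+=\max\{x,0\}$.
The letters $c,C$ denote positive constants which are independent of $N$ and may change from line to line.
Throughout $N$ is sufficiently large.

\subsection{Lindblad equation and coolability}

Each qubit follows the Lindblad equation
\[
\dot\rho=-L(\rho)=\sum_{k=1}^r\big(V_k\rho V_k^*-\tfrac12(V_k^*V_k\rho+\rho V_k^*V_k)\big).
\]
We omit the Hamiltonian part, since the controls can cancel it.
Hence we may take the $V_k$ traceless and linearly independent, and we call $r$ the \emph{rank}.
We always assume that the system is \emph{non-unital}, that is, $\sum_k[V_k,V_k^*]\neq0$.

For a unitary $U$ let $J_{ab}(U)=\sum_k|(U^*V_kU)_{ab}|^2$.
The \emph{purest stabilizable state} of~\cite[Sec.~4.1]{Mal24} is
\[
\lambda^\star=\max_U\frac{J_{12}(U)}{J_{12}(U)+J_{21}(U)}.
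\]
The denominator is non-zero, as otherwise all $V_k$ would be normal.
Since $J_{12}(U)-J_{21}(U)$ is the first diagonal entry of $U^*\sum_k[V_k,V_k^*]U$, we have $\lambda^\star>1/2$.
The system is \emph{coolable} if $\lambda^\star=1$, or equivalently if the $V_k$ have a common eigenvector.
In this case we choose a basis in which all $V_k$ are upper triangular, so that $r\leq2$.
Every rank one system is coolable, and if $V_1^2=0$ we speak of \emph{spontaneous emission}.
Adding the dephasing term $\sqrt{\gamma_z}\sigma_z$ with $\gamma_z>0$ to $V_1=\ket0\!\bra1$ gives a coolable system of rank two.

\subsection{Full control system}

A superscript $(i)$ denotes the action on qubit $i$.
With $L_N=\sum_{i=1}^NL^{(i)}$ the register evolves according to
\begin{equation}\label{eq:full}\tag{$\mathsf F$}
\dot\rho(t)=-\iu[H(t),\rho(t)]-L_N(\rho(t)),
\end{equation}
where $H(t)$ is any locally integrable Hamiltonian on the $N$ qubits.
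An \emph{evolution} of duration $t$ is a propagator of~\eqref{eq:full} over $[0,t]$, or a limit of such propagators.
Thus instantaneous unitaries may be inserted at will.
By the Trotter formula, $e^{-tG}$ is an evolution of duration $t$ whenever $G$ is an average of generators $\Ad_U^{-1}\circ L_N\circ\Ad_U$.
We call such $G$ \emph{admissible}.

We will use two averages, which can be chosen separately for each qubit.
Averaging over all unitaries gives \emph{depolarizing noise}, in which each of $\sigma_x,\sigma_y,\sigma_z$ is applied at some rate $\gamma$.
Conjugating by a maximizer in the definition of $\lambda^\star$ and averaging over $z$-rotations gives \emph{Bloch noise}.
In suitable time units its Lindblad terms are
\begin{equation}\label{eq:bloch}
\ket0\!\bra1,\qquad\sqrt q\,\ket1\!\bra0,\qquad\sqrt{\gamma_z}\,\sigma_z,\qquad\text{where } q=\frac{1-\lambda^\star}{\lambda^\star}<1.
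\end{equation}

\section{Control task}\label{sec:task}

A \emph{protocol} of duration $t$ consists of an arbitrary encoding channel, an evolution of duration $t$, and an arbitrary decoding channel.
When it stores a uniformly random bit, its \emph{error} is the probability of returning the wrong value.
When it stores $K$ qubits, we apply it to one half of a maximally entangled state $\omega$, and the error is $1-\tr(\omega\omega')$, where $\omega'$ is the final state.

\begin{definition}
The \emph{lifetimes} $\Tb$ and $T_{N,K}$ are the suprema of the durations of protocols which store a bit, respectively $K$ qubits, with error less than $1/10$.
\end{definition}

Discarding a logical qubit, or measuring it in the standard basis, shows that $T_{N,K+1}\leq T_{N,K}\leq\Tb$.
Since the error condition is open, it suffices to prove upper bounds for propagators of~\eqref{eq:full}.
If $\rho_0(t),\rho_1(t)$ are the states encoding a bit, then the error is at least $\frac12-\frac14\|\rho_0(t)-\rho_1(t)\|_1$.

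\begin{theorem}\label{thm:main}
For every non-unital qubit Lindblad generator $-L$ there is $\alpha_0>0$ such that, for fixed $\alpha\in(0,\alpha_0)$ and $N\to\infty$, the lifetimes have the following orders of growth.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c|c}
&\log\Tb&\log T_{N,1}&\log T_{N,\lceil\alpha N\rceil}\\\hline
\text{not coolable}&N&N&N\\
\text{coolable of rank two}&N^2&[N^{4/3}/\log N,\ N^{3/2}]&N\\
\text{rank one with }V_1^2\neq0&N^2&[N^{4/3}/\log N,\ N^2]&[N,\ N^2]\\
\text{spontaneous emission}&N^2&N^2&N^2
\end{array}
\]
An entry $[f,g]$ means that the quantity lies between $cf$ and $Cg$, and $f$ stands for $[f,f]$.
The constants depend only on $L$ and $\alpha$.
In particular, $T_{N,1}$ grows superexponentially if and only if $\lambda^\star=1$.
\end{theorem}

The three entries given by intervals remain open.
For spontaneous emission we can also say how fast the control has to be.
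Call a protocol \emph{$\tau$-pulsed} if its evolution alternates $e^{-\tau L_N}$ with arbitrary unitaries.
This is the model used for the upper bounds in~\cite{BGH13}.

\begin{theorem}\label{thm:pulses}
Let $r=1$ and $V_1=\ket0\!\bra1$.
There are absolute constants $\tau_0,\alpha_0,c,C>0$ with the following property.
For all large $N$ and all $0<\tau\leq\tau_0$, the lifetime $T$ under $\tau$-pulsed protocols of a bit, or of $1\leq K\leq\alpha_0N$ qubits, satisfies
\[
cN\min\{N,\log(1/\tau)\}\leq\log T\leq CN\min\{N,\log(1/\tau)\}.
\]
\end{theorem}

The upper bounds in Theorem~\ref{thm:main} are Propositions~\ref{prop:upper},~\ref{prop:irreducible} and~\ref{prop:rank-two}.
The lower bounds are Propositions~\ref{prop:exp},~\ref{prop:bit} and~\ref{prop:qubit}, together with Theorem~\ref{thm:pulses} for $\tau=e^{-N}$.

\section{Eigenvalue dynamics and classical models}\label{sec:tools}

\subsection{Eigenvalue dynamics}

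Let $A(t)$ be a Hermitian solution of~\eqref{eq:full}, possibly including a noiseless and uncontrolled reference system, and let $d$ be the total dimension.
At a given time, denote its eigenvalues by $x_a$ and its eigenvectors by $\ket a$, and set
\[
J_{ab}=\sum_{i,k}|\bra aV_k^{(i)}\ket b|^2 .
\]
These are the rates of the reduced control system of~\cite{MEDS23}.
They satisfy $\sum_aJ_{ab}\leq\Gamma N$, where $\Gamma=\|\sum_kV_k^*V_k\|$.
For any real function $g$ the Hamiltonian drops out of $\tr(g(A)\dot A)$, and we obtain
\begin{equation}\label{eq:eigen}
\tr(g(A)\dot A)=\sum_{a,b}J_{ab}\,x_b\,(g(x_a)-g(x_b)).
\end{equation}

Now let $A=\rho$ be a state of full rank.
It keeps full rank, because the evolution without jumps is invertible.
For $s\in[-1,1]$ define
\[
\pi=\frac{\rho^s}{\tr\rho^s},\qquad f_s(\rho)=\frac1s\log\frac{\tr\rho^s}{d},\qquad I_s(\rho)=\sum_{a,b}\pi_aJ_{ab}\frac{x_b}{x_a},
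\]
where $\pi_a$ are the eigenvalues of $\pi$, and $f_s$ is extended smoothly to $s=0$.
Equation~\eqref{eq:eigen} with $g(x)=x^{s-1}$ gives, for fixed $s$,
\begin{equation}\label{eq:renyi}
\tfrac{d}{dt}f_s(\rho)\geq I_s(\rho)-\Gamma N.
\end{equation}
The quantity $I_s$ controls how far $\pi$ is from commuting with local operators.

\begin{lemma}\label{lemma:compare}
Let $\sigma$ be a Hermitian linear combination of $\id$, the $V_k$, and the products $V_kV_l$.
Then for all $0<|s|\leq1$,
\[
\sum_{i=1}^N\big\|[\sigma^{(i)},\sqrt\pi]\big\|_2^2\leq Cs^2I_s(\rho).
\]
\end{lemma}

\begin{proof}
The numbers $y_a=\operatorname{sign}(s)\sqrt{\pi_a}$ increase with $x_a$.
Let $P_u$ project onto the eigenvectors with $y_a\leq u$.
For an operator $O$ set
\[
\mathcal B(O)=\sum_{y_a<y_b}|O_{ab}|^2(y_b-y_a)^2=2\iint_{u<v}\|P_uOP_v^\perp\|_2^2\,du\,dv.
\]
Then $\sqrt{\mathcal B}$ is a seminorm and $\mathcal B(\id)=0$.
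Inserting $P_m+P_m^\perp$ with $m=(u+v)/2$ gives
\[
\|P_uOO'P_v^\perp\|_2\leq\|O'\|\,\|P_uOP_m^\perp\|_2+\|O\|\,\|P_mO'P_v^\perp\|_2 .
\]
Squaring and integrating, we find $\mathcal B(OO')\leq4\|O'\|^2\mathcal B(O)+4\|O\|^2\mathcal B(O')$.
Since $\sigma$ is Hermitian, it follows that
\[
\|[\sigma^{(i)},\sqrt\pi]\|_2^2=2\mathcal B(\sigma^{(i)})\leq C\sum_k\mathcal B(V_k^{(i)}).
\]
Finally, for $z=\sqrt{x_b/x_a}\geq1$ we have $|z^s-1|\leq|s|(z-1)$.
Hence $(y_b-y_a)^2=\pi_a(z^s-1)^2\leq s^2\pi_ax_b/x_a$, and summing over $i$ gives the result.
\end{proof}

\subsection{Classical models}

Our protocols permute orthogonal copies of the stored state, much as the toy models of~\cite{DES19} permute eigenvalues.
In the next definition, $\omega$ is the maximally entangled state if qubits are stored, and either basis state if a bit is stored.

\begin{definition}
A \emph{classical model} consists of a finite set $X$ of configurations, encoding isometries $(W_x)_{x\in X}$ with mutually orthogonal ranges, an admissible $G$, and a Markov chain $x(t)$ on $X\cup\{\dagger\}$ with rates $w(x,y)$ and absorbing state $\dagger$.
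Writing $\omega_x=W_x\omega W_x^*$ and $\omega_\dagger=0$, we require that
\begin{equation}\label{eq:model}
-G(\omega_x)\geq\sum_yw(x,y)(\omega_y-\omega_x)\qquad\text{for all }x\in X.
\end{equation}
\end{definition}

A model on at most $N/2$ qubits can be extended by a \emph{reservoir} of $M=\lfloor N/2\rfloor$ qubits, which are in a basis state $\ket z$ and subject to the Bloch noise~\eqref{eq:bloch}.
The configurations are then pairs $(x,z)$.
Independently of $x$, each bit of $z$ decays at rate $1$ and is excited at rate $q$.
Unused qubits are ignored.

\begin{lemma}\label{lemma:lift}
Consider a classical model and a function $\ell:X\cup\{\dagger\}\to[0,h]$ which takes the value $0$ on some configuration and satisfies $\ell(\dagger)=h$.
Let $\beta,\tau>0$ and assume that
\begin{equation}\label{eq:drift}
\E\big[e^{\ell(x(\tau))}-e^{\ell(x(0))}\big]\leq\beta\tau
\end{equation}
whenever $x(0)$ is uniform on a level set of $\ell$ with value less than $h$.
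Then for every multiple $t$ of $\tau$ there is a protocol of duration $t$, alternating $e^{-\tau G}$ with unitaries, whose error is at most $(1+\beta t)e^{-h}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:model} and positivity, the operator $e^{-(\tau-t')G}(\E\,\omega_{x(t')})$ is non-increasing in $t'\in[0,\tau]$.
Thus $e^{-\tau G}(\omega_x)\geq\E_x\,\omega_{x(\tau)}$.

Encode into a uniformly random configuration of level $0$.
After each interval of length $\tau$, draw a uniformly random permutation $p$ of $X$ preserving $\ell$, and apply a unitary which maps each $W_x$ to $W_{p(x)}$.
Averaged over these choices, the final state dominates $\E\,\omega_{x(t)}$, where now the chain is resampled uniformly within its level after each interval.
The decoder measures $x$ and inverts $W_x$, so the error is at most the probability that $x(t)=\dagger$.

Inequality~\eqref{eq:drift} holds trivially at level $h$, and hence $\E\,e^{\ell(x(t))}\leq1+\beta t$.
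Markov's inequality gives the bound.
The error is affine in the evolution, so some fixed sequence of permutations does at least as well.
\end{proof}

\noindent Since $X$ is finite,~\eqref{eq:drift} holds for all small $\tau$ as soon as the corresponding averages of
\begin{equation}\label{eq:generator}
\sum_yw(x,y)\big(e^{\ell(y)}-e^{\ell(x)}\big)
\end{equation}
are less than $\beta$.

We also need the quantum Gilbert--Varshamov bound, cf.~\cite{CRSS97}, in the following form.
For large $n$ and $D=\lfloor n/100\rfloor$ there is an isometry $W$ from $\lfloor n/2\rfloor$ qubits to $n$ qubits such that
\begin{equation}\label{eq:code}
W^*PW=0\qquad\text{for all Pauli strings $P$ of weight }1\leq|P|\leq2D.
\end{equation}
Indeed, there are fewer than $2^{n/4}$ such strings, and each commutes with a random stabilizer group with $\lceil n/2\rceil$ generators with probability at most $2^{-n/2}$.

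\section{General systems}\label{sec:general}

In this section we show that the lifetime always lies between $e^{cN}$ and $e^{CN^2}$, and that the lower order is the correct one if the system is not coolable.

\subsection{Upper bound}

Any two vectors can be made to overlap by applying at most $N$ jumps to each.
We show that, on time average, one jump cannot lead from an eigenvalue to one which is smaller by more than a factor $e^{CN}$.

\begin{proposition}\label{prop:upper}
For every non-unital system it holds that $\Tb\leq e^{CN^2}$.
\end{proposition}

\begin{proof}
Some $V_k$ is not normal, and we set $V=V_k/\|V_k\|$.
Writing $V=(\mathbf a+\iu\mathbf b)\cdot\boldsymbol\sigma$ with real vectors, we have $\mathbf a\times\mathbf b\neq0$ and $V^*V=(|\mathbf a|^2+|\mathbf b|^2)\id-2(\mathbf a\times\mathbf b)\cdot\boldsymbol\sigma$.
Hence $\{\id,V,V^*,V^*V\}$ is a basis of the $2\times2$ matrices.
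For a set $S$ of qubits let $V_S=\prod_{i\in S}V^{(i)}$.
The operators $V_{S'}^*V_S$ form the $N$-th tensor power of this basis, so the least eigenvalue of their Gram matrix is at least $c^N$.
Consequently all unit vectors $\phi,\psi$ satisfy
\begin{equation}\label{eq:overlap}
\sum_{S,S'}|\langle V_{S'}\phi,V_S\psi\rangle|^2\geq c^N.
\end{equation}

Let $A=\rho_0-\rho_1$, let $B>2^{N+1}$, and set $T=B^{N+1}$.
Assume that $\|A(T)\|_1\geq1$, so that the same holds at all earlier times.
Let $P_j$ and $Q_j$ be the spectral projections of $A$ and $-A$ for the interval $(B^{-j},\infty)$.

Fix $1\leq j\leq N$ and put $\lambda=B^{-j-1}$.
The function $\varphi(t)=\tr(A(t)-\lambda)_+$ is absolutely continuous with values in $[0,1]$.
It is the maximum of $\tr P(A(t)-\lambda)$ over all projections $P$, so $\dot\varphi=\tr(P_{j+1}\dot A)$ almost everywhere.
By~\eqref{eq:eigen},
\begin{align*}
\dot\varphi&=\sum_{x_a>\lambda\geq x_b}J_{ab}x_b-\sum_{x_b>\lambda\geq x_a}J_{ab}x_b\\
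&\leq\Gamma N2^NB^{-j-1}-cB^{-j}\sum_i\|P_{j+1}^\perp V^{(i)}P_j\|_2^2 .
\end{align*}
Thus the average of the last sum over $[0,T]$ is at most $C(B^j/T+N2^N/B)\leq CN2^N/B$.
The same holds for the $Q_j$.
Summing over $j$, we find one time at which
\[
\|P_{j+1}^\perp V^{(i)}P_j\|\leq\eta,\qquad\|Q_{j+1}^\perp V^{(i)}Q_j\|\leq\eta\qquad\text{for all }i,j\leq N,
\]
where $\eta^2=CN^22^N/B$.

As $A$ is traceless and $\|A\|_1\geq1$, both $A$ and $-A$ have an eigenvalue of at least $2^{-N-1}$.
So there are unit vectors $\psi$ and $\phi$ in the ranges of $P_1$ and $Q_1$.
Since $\|V\|=1$, induction on $|S|$ gives $\|P_{|S|+1}^\perp V_S\psi\|\leq|S|\eta$, and likewise for $\phi$.
Because $P_{N+1}Q_{N+1}=0$, every inner product in~\eqref{eq:overlap} has modulus at most $2N\eta$.
This contradicts~\eqref{eq:overlap} if $B=e^{CN}$ with $C$ large.
Hence $\|A(T)\|_1<1$, and from time $T$ on the error exceeds $1/4$.
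\end{proof}

\subsection{Exponential storage at constant rate}

\begin{proposition}\label{prop:exp}
For every non-unital system there is $\alpha_0>0$ such that $T_{N,K}\geq e^{cN}$ for all $K\leq\alpha_0N$.
\end{proposition}

\begin{proof}
Use the code~\eqref{eq:code} on $n$ qubits with depolarizing noise.
The isometries $PW$ with $|P|\leq D$ have orthogonal ranges and form a classical model.
Each single-qubit Pauli matrix multiplies $P$ at rate $\gamma$, and a weight above $D$ counts as $\dagger$.
We add the reservoir and choose constants in the following order.

Fix $\frac q{1+q}<p_0<p_1<p_2<\frac12$ and set $a=p_0-q(1-p_0)>0$.
Choose an integer $B$ such that $4^n(\frac{p_2}{1-p_2})^{BD}\leq e^{-n}$ for all large $n$.
Then set $n=\lfloor\eta M\rfloor$, with $\eta\in(0,1)$ so small that $BD\leq(p_1-p_0)M$ and $3\gamma nB\leq aM/2$.
Finally let
\[
v=|z|+B|P|,\qquad v_1=\lceil p_1M\rceil,\qquad v_2=\lfloor p_2M\rfloor,\qquad h=\kappa(v_2-v_1),
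\]
where $0<\kappa\leq\eta/2$ is a small constant.
Define $\ell$ as $\kappa(v-v_1)$ truncated to $[0,h]$.

We estimate~\eqref{eq:generator}, first without the transitions to $\dagger$.
At level $0$ it is at most $CN$.
If $0<\ell<h$, then $|z|\geq p_0M$, and it is at most $e^\ell$ times
\[
|z|(e^{-\kappa}-1)+q(M-|z|)(e^\kappa-1)+3\gamma n(e^{\kappa B}-1)\leq M(-a\kappa/2+C\kappa^2),
\]
which is negative for small $\kappa$.

Transitions to $\dagger$ occur only from $|P|=D$.
For a given $v\leq v_2$ there are $\binom Mv$ configurations with $|P|=0$, and at most $4^n\binom M{v-BD}\leq e^{-n}\binom Mv$ with $|P|=D$.
So these transitions contribute at most $3\gamma ne^{h-n}$ on average, which tends to zero since $h\leq n/2$.
Lemma~\ref{lemma:lift} therefore applies with $\beta=CN$ and $h\geq cN$, and the code holds $\lfloor n/2\rfloor$ qubits.
\end{proof}

\subsection{Systems which are not coolable}

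Here no control can keep any eigenvalue below $e^{-CN}$.
The proof follows the method of varying exponents of Gross~\cite{Gro75}, in the range used for reverse hypercontractivity~\cite{MOS13,BDR20}.
We need the logarithmic Sobolev inequality for depolarizing noise~\cite{MO10,Kin14}.
It states that every state $\pi$ on $N$ qubits satisfies
\begin{equation}\label{eq:lsi}
N\log2+\tr(\pi\log\pi)\leq\frac14\sum_{i=1}^N\ \sum_{\sigma\in\{\sigma_x,\sigma_y,\sigma_z\}}\big\|[\sigma^{(i)},\sqrt\pi]\big\|_2^2 .
\end{equation}

\begin{proposition}\label{prop:irreducible}
If the system is not coolable, there is a time $t_0$, independent of $N$, such that every state solving~\eqref{eq:full} satisfies $\rho(t_0)\geq e^{-CN}\id$.
Consequently $\Tb\leq e^{CN}$.
\end{proposition}

\begin{proof}
The $V_k$ have no common eigenvector, so by Burnside's theorem they generate all $2\times2$ matrices.
The span of $\id$ and the $V_k$ has dimension at least three, and if it is a proper subspace it is not an algebra.
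Hence Lemma~\ref{lemma:compare} applies to all three Pauli matrices.
Together with~\eqref{eq:lsi} it gives, for full rank $\rho$ and $0<|s|\leq1$,
\[
\partial_sf_s(\rho)=\frac{N\log2+\tr(\pi\log\pi)}{s^2}\leq C_1I_s(\rho).
\]
Let $s(t)=1-t/C_1$ and $t_0=2C_1$.
By~\eqref{eq:renyi} we get $\frac d{dt}f_{s(t)}(\rho(t))\geq-\Gamma N$.
Since $f_1=-\log d$ and $f_{-1}=\log d-\log\tr\rho^{-1}$, this shows that
\[
\tr\rho(t_0)^{-1}\leq4^Ne^{\Gamma Nt_0}.
\]
The first claim follows for initial states of full rank, and by continuity for all of them.

Thus, for every propagator $\Phi$ of duration $t_0$, the map $\Phi-e^{-CN}\tr(\cdot)\id$ is positive.
It follows that $\|\Phi(A)\|_1\leq(1-e^{-CN})\|A\|_1$ for traceless Hermitian $A$.
Iterating this for $A=\rho_0-\rho_1$ proves the second claim.
\end{proof}

\section{Coolable systems}\label{sec:coolable}

For coolable systems we have $q=0$ in~\eqref{eq:bloch}, so the weight of the reservoir never increases.
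We may therefore cut each weight into $\theta$ sublevels.
For the data this acts like a heat bath at temperature $\theta$, while the number of levels which separate the memory from failure grows to the order $\theta N$.

\subsection{The reservoir}

\begin{lemma}\label{lemma:reservoir}
Let the system be coolable, and consider a classical model on at most $N/2$ qubits and an integer $1\leq\theta\leq M$.
Let $u:X\cup\{\dagger\}\to\{0,1,2,\ldots\}$ vanish on at least a tenth of $X$, and let $u(\dagger)=\theta M$.
Assume that, with $c_0=10^{-7}$,
\begin{equation}\label{eq:cond}
\frac1{|X|}\sum_{x\in X}e^{-u(x)/\theta}\,\E_x\big(e^{u(x(\tau))-u(x)}-1\big)_+\leq c_0\min\{1,M\tau\}.
\end{equation}
Then Lemma~\ref{lemma:lift} applies to the model extended by the reservoir, with $\beta=M$ and $h=\theta\lfloor M/10\rfloor$.
In particular the lifetime is at least $e^{c\theta N}$.
\end{lemma}

\begin{proof}
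For each $m\geq1$ split the strings of weight $m$ into $\theta$ parts, numbered $0,\ldots,\theta-1$, whose sizes differ by at most one.
Give the strings in part $j$ the energy $E(z)=\theta(m-1)+j$, and give the zero string energy $0$.
A decay never raises $E$, and it strictly lowers $E$ if $|z|\geq2$.
Define $\ell(x,z)$ as $E(z)+u(x)-h$ truncated to $[0,h]$.

Let $g(v)$ be the number of strings of energy $v$.
For $0\leq v<2h$ the corresponding weight $m=\lfloor v/\theta\rfloor+1$ is at most $M/5$, and $g(v)$ lies between $\frac12\binom Mm/\theta$ and $3\binom Mm/\theta$.
In this range consecutive binomial coefficients differ by a factor of at least $4$.
Hence
\[
g(v-j)\leq20e^{-j/\theta}g(v)\qquad\text{for all }j\geq0.
\]
In the uniform distribution on the shell $E(z)+u(x)=v$, the probability of $x$ is proportional to $g(v-u(x))$.
It follows that
\begin{equation}\label{eq:gibbs}
\Pr(x)\leq\frac{200}{|X|}e^{-u(x)/\theta},\qquad\Pr(u=0)\geq\frac1{200}.
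\end{equation}
Every level below $h$ is a union of such shells, so~\eqref{eq:gibbs} holds there too.

Use primes for values after time $\tau$.
We have $\ell'\leq(E'+u'-h)_+$, also when the data reach $\dagger$, because $\theta M\geq2h$.
Let $\chi$ be the indicator of the event that $\ell\geq1$ and $E'<E$.
Then $\ell'\leq\ell-\chi+(u'-u)_+$, and so
\[
e^{\ell'-\ell}-1\leq(e^{u'-u}-1)_+-\chi/2.
\]
By~\eqref{eq:cond} and~\eqref{eq:gibbs}, the first term on the right has mean at most $200c_0\min\{1,M\tau\}$.
This proves~\eqref{eq:drift} at level $0$.
If $\ell\geq1$ and $u=0$, then $|z|\geq M/10$, and a decay occurs with probability at least $1-e^{-M\tau/10}\geq\min\{1,M\tau\}/20$.
So at the other levels $\E\chi/2\geq\min\{1,M\tau\}/8000$, and the left side of~\eqref{eq:drift} is negative.
\end{proof}

\noindent As before,~\eqref{eq:cond} holds for all small $\tau$ if
\begin{equation}\label{eq:cond-inf}
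\frac1{|X|}\sum_{x,y}w(x,y)\,e^{-u(x)/\theta}\big(e^{u(y)-u(x)}-1\big)_+<c_0M.
\end{equation}

\subsection{Superexponential storage}

A \emph{block} consists of two registers of $b$ qubits with Bloch noise.
For non-zero $\zeta\in\{0,1\}^b$ define
\[
W_\zeta\ket0=\ket\zeta\ket{0\cdots0},\qquad W_\zeta\ket1=\ket{0\cdots0}\ket\zeta .
\]
These isometries have orthogonal ranges, on which the number of excitations is $|\zeta|$.
Positions with $\zeta_i=0$ do not contribute to the dynamics.
At a position with $\zeta_i=1$, both dephasing terms act on the encoded qubit as $\pm\sqrt{\gamma_z}\sigma_z$.
If $|\zeta|\geq2$, the two decay terms set $\zeta_i$ to $0$ and act on the encoded qubit as $\ket0\!\bra0$ and $\ket1\!\bra1$.
Together this is the same as applying $\sigma_z$ with probability $1/2$.

\begin{proposition}\label{prop:bit}
For every coolable system it holds that $\Tb\geq e^{cN^2}$.
\end{proposition}

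\begin{proof}
Use one block with $b=\lfloor N/4\rfloor$.
Basis states are unaffected by $\sigma_z$, so the $W_\zeta$ form a classical model for a bit.
Each bit of $\zeta$ decays at rate $1$, and $\zeta=0$ counts as $\dagger$.
Let $\theta=\lfloor b/100\rfloor$ and $u(\zeta)=9\theta(\lfloor b/4\rfloor-|\zeta|)_+$.
Since $u(\dagger)=\theta M\leq9\theta\lfloor b/4\rfloor$, a transition raises $u$ by at most $9\theta$, and it can do so only if $|\zeta|\leq b/4$.
By Hoeffding's inequality this holds for a fraction at most $e^{-b/8}$ of the configurations, and $u$ vanishes on the others.
The left side of~\eqref{eq:cond-inf} is thus at most $be^{9\theta-b/8}$, which tends to zero, and Lemma~\ref{lemma:reservoir} applies.
\end{proof}

To store a qubit we add an outer repetition code against phase errors, as in Shor's code~\cite{Sho95}.
We let almost half of the blocks carry a phase error, so that one further error hardly changes the entropy.

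\begin{proposition}\label{prop:qubit}
For every coolable system it holds that $T_{N,1}\geq e^{cN^{4/3}/\log N}$.
\end{proposition}

\begin{proof}
Let $D=\lfloor\eta N^{1/3}\rfloor$ for a small constant $\eta>0$, and take $m=4D^2$ blocks with $b=4D$.
They occupy $32D^3\leq N/2$ qubits.
Let $W_{\mathrm{rep}}\ket\pm=\ket\pm^{\otimes m}$.
A configuration $x$ consists of non-zero strings $\zeta^1,\ldots,\zeta^m$ and a string $y\in\{0,1\}^m$ with $|y|<m/2$, and we set
\[
W_x=\Big(\bigotimes_{i=1}^mW_{\zeta^i}\sigma_z^{y_i}\Big)W_{\mathrm{rep}}.
\]
The ranges are orthogonal because $|y|<m/2$.
By the description of a block this is a classical model, where leaving $X$ counts as $\dagger$.
Its total rate is at most $(1+2\gamma_z)mb$.
A transition changes $|y|$ and each $|\zeta^i|$ by at most one.
Hence
\[
j(x)=\max\big\{0,\ D+1-\min_i|\zeta^i|,\ D+1+|y|-m/2\big\}\in\{0,\ldots,D\}
\]
increases by at most one, and $\dagger$ is reached only from $j=D$.

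The number $D$ is one standard deviation of the weight of a uniform string of length $m$.
So the fraction of configurations with $|y|<m/2-D$ tends to a limit above $0.3$.
The fraction with some $|\zeta^i|\leq D$ is at most $me^{-b/8}$, which tends to zero.
Thus $j=0$ on more than a tenth of $X$.

Let $\theta=\lfloor D/(2\log_2M)\rfloor$ and $u(x)=u_{j(x)}$, where
\[
u_0=0,\qquad u_{j+1}=u_j+1+\lfloor u_j/\theta\rfloor .
\]
Then $u_{D+1}\geq(1+1/\theta)^D\geq2^{D/\theta}\geq M^2\geq u(\dagger)$.
So every transition from $x$ raises $u$ by at most $1+u(x)/\theta$.
The left side of~\eqref{eq:cond-inf} is therefore at most $16e(1+2\gamma_z)D^3$, which is less than $c_0M$ for small $\eta$.
Lemma~\ref{lemma:reservoir} applies with $\theta\geq cN^{1/3}/\log N$.
\end{proof}

\subsection{Rank two systems}

For coolable systems of rank two the $V_k$ span all traceless upper triangular matrices, including $\sigma_z$.
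This limits the storage of qubits, although by Proposition~\ref{prop:bit} it does not affect the order of $\log\Tb$.

\begin{proposition}\label{prop:rank-two}
Let the system be coolable of rank two.
Let $1\leq K\leq N$, and let $m\geq0$ be an integer with $\sum_{j\leq m}\binom Nj\leq2^{K-1}$.
Then
\[
\log T_{N,K}\leq\frac{CN^{3/2}}{\sqrt{m+1}}.
\]
\end{proposition}

\noindent For $K=1$ we take $m=0$, and for $K=\lceil\alpha N\rceil$ we can take $m\geq cN$.

\begin{proof}
We include the reference system, so that $d=2^{N+K}$.
For $\xi\geq0$ let $\mathcal F(\xi)$ be the largest overlap with $\omega$ which can be obtained by decoding $\xi$.
This function is monotone, homogeneous and subadditive, and it does not increase under~\eqref{eq:full}.
For separable $\xi$ it is at most $2^{-K}\tr\xi$.

Set $s=\kappa\sqrt{(m+1)/N}$ for a small constant $\kappa\in(0,1)$, and consider any initial state of full rank.
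Since $-s^{-1}\log d\leq f_s\leq0$, inequality~\eqref{eq:renyi} shows that the average of $I_s$ over $[0,1/s]$ is at most $\log d+\Gamma N$.
By Lemma~\ref{lemma:compare} there is a time in this interval at which
\[
\sum_i\|[\sigma_z^{(i)},\sqrt\pi]\|_2^2\leq C\kappa^2(m+1).
\]
By continuity and compactness this conclusion holds for all initial states.

At this time write $\sqrt\pi=\sum_SY_S$, where $Y_S$ collects the matrix elements between basis strings of the register which differ exactly on the set $S$.
The $Y_S$ are Hermitian and mutually orthogonal, and the left side above equals $4\sum_S|S|\,\|Y_S\|_2^2$.
So $Y=\sum_{|S|\leq m}Y_S$ satisfies, for small $\kappa$,
\[
\|\pi-Y^2\|_1\leq2\|\sqrt\pi-Y\|_2\leq C\kappa\leq\tfrac1{20}.
\]
The operator Cauchy--Schwarz inequality gives $Y^2\leq2^{K-1}\sum_SY_S^2$.
The last sum has trace one and is block diagonal in the basis of the register, hence separable.
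Therefore $\mathcal F(\pi)\leq11/20$.

Let $\eta=(20d)^{-1/s}$, and let $P$ project onto the eigenvalues of $\rho$ which are at least $\eta$.
Then $\tr(\pi P)\geq1-d\eta^s=19/20$.
The state $\xi=\pi P/\tr(\pi P)$ satisfies $\eta\xi\leq\eta P\leq\rho$ and $\mathcal F(\xi)\leq11/19<3/5$.

We have shown that after time $1/s$ every state becomes a mixture $\eta\xi'+(1-\eta)\rho'$ of states with $\mathcal F(\xi')\leq3/5$.
Applying this repeatedly to the remainder $\rho'$ gives $\mathcal F(\rho(j/s))\leq3/5+(1-\eta)^j$.
For $j\geq2/\eta$ this is less than $9/10$.
Hence $\log T_{N,K}\leq CN/s$, as desired.
\end{proof}

\section{Spontaneous emission}\label{sec:emission}

Let $V_1=\ket0\!\bra1$ be the only Lindblad term.
It is well known that a dual-rail encoding turns a decay into an erasure, see~\cite{DGJZ10}.
We use many pairs of rails for each code qubit and leave it random which pair is occupied.
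An erasure then also deletes this randomness, so that configurations with many errors are exponentially few.

\begin{proof}[Proof of Theorem~\ref{thm:pulses}]
We begin with the upper bound, which it suffices to prove for a bit.
Proposition~\ref{prop:upper} gives $\log T\leq CN^2$.
The channel $e^{-\tau L}$ has Kraus operators $A_0=\operatorname{diag}(1,e^{-\tau/2})$ and $A_1=\sqrt{1-e^{-\tau}}\ket0\!\bra1$.
For $\tau\leq1$ the four products $A_a^*A_b$ form a basis whose Gram matrix is at least $(c\tau)^2$.
As in~\eqref{eq:overlap}, the channel $\Phi=e^{-\tau L_N}$ therefore satisfies
\[
\tr(\Phi(\rho)\Phi(\rho'))\geq(c\tau)^{2N}
\]
for pure states, and hence for all states.
The left side is at most the squared fidelity.
By the Fuchs--van de Graaf inequality, $\Phi$ contracts the trace norm of traceless Hermitian operators by a factor $(1-(c\tau)^{2N})^{1/2}$.
Thus $\log T\leq CN\log(1/\tau)$ for small $\tau$.

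For the lower bound take the code~\eqref{eq:code}, and represent each of its $n$ qubits by a cell of $2R$ physical qubits labelled by $(a,p)\in\{0,1\}\times\{1,\ldots,R\}$.
Given a position $p$, the state $\ket a$ is represented by exciting only the qubit $(a,p)$.
A configuration $x$ consists of a set $S$ of at most $D$ empty cells, a string $a\in\{0,1\}^S$, and a position for each cell outside $S$.
Let $W_x$ be the operator $2^{|S|/2}\bra a_SW$, with the remaining code qubits placed at their positions.
By~\eqref{eq:code},
\[
W^*(\ket{a'}\!\bra a_S\otimes\id)W=2^{-|S|}\delta_{aa'}\id,
\]
so the $W_x$ are isometries with orthogonal ranges.
The number of excitations on the range of $W_x$ is $n-|S|$.
For $|S|<D$, each of the two possible decays in an occupied cell maps $W_x$ to $2^{-1/2}W_y$, where $y$ has this cell empty.
Hence we have a classical model with $G=L_N$, in which every cell empties at rate $1$ and $|S|>D$ counts as $\dagger$.

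Let $j=\lfloor D/3\rfloor$, so that $j-1\geq n/400$ for large $n$.
There are at least $R^n$ configurations, and at most $3^nR^{n-j}$ of them have $|S|\geq j$.
Fix $R$ so large that their fraction is at most $(4e)^{-n}$, and set $n=\lfloor N/(4R)\rfloor$.
Fix an integer $B$ with $Bj\geq M$ for all large $N$, and define
\[
\theta=\big\lfloor\min\{n,\log(1/\tau)\}/B\big\rfloor,\qquad u(x)=B\theta\,(|S|-2j)_+ .
\]
For $\tau\leq\tau_0=\min\{e^{-B},4^{-400}\}$ we have $1\leq\theta\leq M$.
Moreover $u(\dagger)=\theta M$ is at most the value of this formula at any $|S|>D$.

It remains to check~\eqref{eq:cond}.
Put $\varepsilon=\tau e^{B\theta}\leq\min\{1,\tau e^n\}$.
The probability that exactly $v$ cells empty within time $\tau$ is at most $\binom nv\tau^v$.
If $|S|\geq j$, the expectation in~\eqref{eq:cond} is therefore at most
\[
\sum_{v\geq1}\binom nv\varepsilon^v\leq2^n\varepsilon\leq\tau(2e)^n .
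\]
If $|S|<j$, then $u$ increases by at most $B\theta(v-j)_+$, and the expectation is at most
\[
\sum_{v>j}\binom nv\tau^j\varepsilon^{v-j}\leq2^n\tau^j\leq\tau2^{-n}.
\]
So the left side of~\eqref{eq:cond} is at most $\tau2^{1-n}$, which is less than $c_0\min\{1,M\tau\}$ for large $N$.
Since $G=L_N$, also on the reservoir, Lemma~\ref{lemma:reservoir} yields a $\tau$-pulsed protocol.
It stores $\lfloor n/2\rfloor\geq\alpha_0N$ qubits for a time $e^{c\theta N}$, and this concludes the proof.
\end{proof}

\end{document}
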